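# Attaining the Optimal Consistency–Coverage Trade-off with Universal Zigzag Guidance Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) gains condition consistency at the expense of coverage, and the best possible trade-off is given by the tilted law $p_0(x)p_0(y\mid x)^\lambda$. Recent work tunes guidance schedules by minimizing the KL divergence to this law. We determine, for generic data, whether the divergence can be driven to zero. With decreasing noise and bounded weights it cannot, even if the schedule is tuned to the data and the label. It can once the sampler may also retrace noise levels by deterministic inversion. For any two distinct guidance weights, one fixed sequence of such zigzag schedules makes deterministic CFG converge in KL to the tilted law, for an open dense set of data in every dimension. The sequence does not depend on the data, the label, the dimension or the sample. The results assume exact scores, and we do not bound the length of the schedules.

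## 1 Introduction

Diffusion models generate samples by following a score field from noise to data (Song et al., 2021b). To follow a condition, they usually rely on CFG (Ho & Salimans, 2022), which extrapolates from the unconditional score through the conditional one with a scalar weight. Varying this weight across noise levels often improves the samples (Kynkäänniemi et al., 2024).

Chen, Xu & Bu (2026) gave schedule design a precise objective. They balance a consistency term against a coverage term, identify the clean tilted law as the unconstrained optimum, and optimize the schedule of the deterministic sampler toward it. Metzer et al. (2026) study a closely related frontier and measure how far large models fall short of it.

It is known that constant guidance misses the tilted law in simple examples (Bradley & Nakkiran, 2024; Chidambaram et al., 2024). Jiang & Ma (2026) give an exact formula for the output of a time-dependent schedule. These results do not identify the best value over all schedules. Methods that do target the tilted law use Markov chain steps, fresh noise or weighted particles (Du et al., 2023; Moufad et al., 2025; Skreta et al., 2025). So the following question is open:

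> ***Can a schedule alone bring deterministic CFG to the optimal consistency–coverage trade-off?***

For bounded weights, the answer depends on the order in which noise levels are visited. We compare the usual monotone schedules with zigzag schedules, which may alternate denoising and deterministic inversion. That operation comes from the Z-Sampling method of Bai et al. (2024). Our contributions are as follows.

- **Monotone schedules leave a gap.** For every bound on the weights, the optimal schedule stays a positive KL divergence from the tilted law on an open dense set of data. The gap can grow linearly with the dimension.
- **Universal zigzag schedules close it.** One sequence of schedules, using only two weights such as $1$ and $2$, converges in KL to the tilted law for all data satisfying three explicit generic conditions.
- **Zigzag schedules can generate general targets.** If the schedule may depend on the data, the target can be any continuous density whose logarithm grows at most quadratically.

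## 2 Preliminaries

### 2.1 Data and Guided Dynamics

Fix a label $y$ of probability $\pi\in(0,1)$. A signal $S\in\mathbb R^d$ has law $\mu_y$ given $Y=y$ and law $\mu_-$ otherwise. Both are supported in the closed ball of radius $R$. Put $\mu=\pi\mu_y+(1-\pi)\mu_-$. We call $k=(\pi,\mu_y,\mu_-)$ the *data*, and write $\mathcal D_{d,R}$ for the space of these triples with the weak topology.

The clean and noisy samples are
$$X_0=S+Z',\qquad X_t=X_0+\sigma_tZ,$$
where $Z,Z'$ are independent standard Gaussians, whose density we denote by $\gamma$. Up to scaling, this model includes every finite Gaussian mixture with a common isotropic covariance. It also includes every bounded data distribution when sampling stops at a positive noise level.

The deterministic CFG sampler solves $\dot X_t=-\sigma_t\dot\sigma_t[(1-w)s_t^{\rm un}+ws_t^{\rm con}]$. Set $\alpha=(1+\sigma_t^2)^{-1/2}$ and $z=\alpha X_t$. By Tweedie's formula the equation becomes
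$$\frac{dz}{d\alpha}=m^w(\alpha z,\alpha^2),\qquad m^w=(1-w)m_\mu+w\,m_{\mu_y},\tag{1}$$
where
$$m_\nu(\theta,a)=\frac{\int v\,e^{\theta\cdot v-a|v|^2/2}\,\nu(dv)}{\int e^{\theta\cdot v-a|v|^2/2}\,\nu(dv)}.$$
Every derivative of $m_\nu$ is a cumulant of bounded variables. It is therefore bounded in terms of $d$ and $R$, and jointly continuous in $(\nu,\theta,a)$.

Let $\Phi^w_{\alpha\to\beta}$ be the flow of (1). Sampling starts from $\gamma$ at $\alpha=0$ and ends at $\alpha=1$. The weights $0$ and $1$ produce $p_0$ and $p_0(\cdot\mid y)$. An Euler step for (1) is a DDIM step (Song et al., 2021a).

### 2.2 Monotone and Zigzag Schedules

A **monotone schedule** is a measurable function $\mathbf w:[0,1]\to[-w_{\max},w_{\max}]$, used in (1) as $\alpha$ increases. Starting from $p_T$ at a finite noise level is included, since it amounts to taking $\mathbf w=0$ near $\alpha=0$.

Fix two weights $w_a\ne w_b$. A **zigzag schedule** is a finite list of levels $\alpha_0=0,\alpha_1,\dots,\alpha_n=1$ in $[0,1]$, not necessarily increasing, together with weights $w_i\in\{w_a,w_b\}$. Its sampling map is
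$$\Phi^{w_n}_{\alpha_{n-1}\to\alpha_n}\circ\cdots\circ\Phi^{w_1}_{\alpha_0\to\alpha_1}.$$
Either weight may be used in either direction. For both kinds of schedule, all samples follow the same instructions and the initial Gaussian is the only randomness.

Throughout, fix $\lambda>0$ with $\lambda\ne1$. The clean reference is
$$q^\lambda_{0,\rm clean}(x\mid y)=\mathcal Z^{-1}p_0(x)^{1-\lambda}p_0(x\mid y)^\lambda\ \propto\ p_0(x)p_0(y\mid x)^\lambda .$$
For a schedule with output law $q_0^{\mathbf w}$, define
$$\mathcal E_k(\mathbf w)=\mathrm{KL}\big(q_0^{\mathbf w}(\cdot\mid y)\,\|\,q^\lambda_{0,\rm clean}(\cdot\mid y)\big).$$
By Lemma 1 of Chen et al. (2026), the average of $\mathcal E$ over labels is the amount by which their objective
$$\mathcal L_0(\mathbf w;\lambda)=-\lambda\,\underbrace{\mathbb E_{p(y)q_0^{\mathbf w}}\log p_0(y\mid x)}_{\text{consistency}}+\underbrace{\mathbb E_{p(y)}\mathrm{KL}(q_0^{\mathbf w}\|p_0)}_{\text{coverage}}$$
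exceeds its minimum over all output laws.

### 2.3 Regular Data

Let $M$ and $M_y$ be the moment generating functions of $\mu$ and $\mu_y$, and put
$$\varphi=\log(M_y/M),\qquad u=\nabla\varphi(0),\qquad A=\nabla^2\varphi(0).$$
Thus $u$ and $A$ are the changes in mean and covariance caused by conditioning. The data are **regular** if the following hold.

- **(R1)** The eigenvalues $a_i$ of $A$ are distinct, and so are the differences $a_i-a_j$ for $i\ne j$. The vector $u$ has a nonzero component along every eigenvector.
- **(R2)** In an eigenbasis of $A$, the function $\varphi$ is not a sum of two functions of complementary nonempty sets of coordinates. Equivalently, the graph joining $i$ and $j$ when $\partial_i\partial_j\varphi\not\equiv0$ is connected.
- **(R3)** For some $\omega\in\mathbb R^d$, the entire function $t\mapsto M(t\omega)M_y(t\omega)$ has a simple complex zero.

By a *labelled training set* we mean data for which $\mu$ is uniform on a finite set and $\mu_y$ is uniform on a nonempty proper subset, the class.

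**Lemma 1.** *(a) Regular data form an open dense subset of $\mathcal D_{d,R}$.*

*(b) Consider labelled training sets with at least $d+1$ points outside the class, one of which is a vertex of the convex hull of all the points. For Lebesgue-almost every such position of the points, the data are regular.*

The proof is in Appendix C. A *compact family* will mean a compact subset of $\bigsqcup_{d\le d_0}\mathcal D_{d,R}$ for some $d_0$ and $R$.

## 3 Which Schedules Attain the Optimal Trade-off

### 3.1 Monotone Schedules

**Theorem 1.** *Fix $w_{\max}<\infty$, and let $\mathrm{Gap}(k)$ be the infimum of $\mathcal E_k$ over monotone schedules. Then $\mathrm{Gap}(k)>0$ in each of the following cases.*

1. *The data are a labelled training set whose convex hull has a vertex in the class and a vertex outside it.*
2. *The measure $\mu$ has finite support, and $\mu_y(v)/\mu(v)$ takes two different positive values at vertices $v$ of its convex hull.*

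*Moreover, $\mathrm{Gap}$ is lower semicontinuous, and it is positive on an open dense subset of $\mathcal D_{d,R}$.*

The proof, in Appendix D, compares the tails of the output and of the reference in different directions. After averaging over scales, a monotone schedule influences all the tail constants through one number, which is too little to match them all.

### 3.2 Zigzag Schedules

**Theorem 2 (Universal schedules).** *There is a sequence of zigzag schedules $\mathbf w^{(n)}$, depending only on $\lambda$, $w_a$ and $w_b$, such that*
$$\lim_{n\to\infty}\mathrm{KL}\big(q_0^{\mathbf w^{(n)}}(\cdot\mid y)\,\|\,q^\lambda_{0,\rm clean}(\cdot\mid y)\big)=0$$
*for all regular data, in every dimension. The convergence is uniform on compact families of regular data.*

In particular, all labels can share one schedule, as they do in the formulation of Chen et al. (2026).

**Corollary 1.** *Suppose there are finitely many labels and the data for each label are regular. Then $\mathcal L_0(\mathbf w^{(n)};\lambda)$ converges to the minimum over all output laws. The consistency and coverage terms converge separately to those of the clean reference.*

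The proof also gives three extensions.

**Corollary 2.**

*(a) Theorem 2 remains true when each schedule starts from $p_T$ at a finite noise level and consists of finitely many DDIM steps.*

*(b) Fix regular data and a positive continuous density $\nu$ with $|\log\nu(x)|\le C(1+|x|^2)$. The infimum of $\mathrm{KL}(q_0^{\mathbf w}\|\nu)$ over zigzag schedules is zero.*

*(c) With total variation in place of KL, Theorem 2 holds with all reversals and all uses of $w_b$ confined to any prescribed nonempty open interval $I\subset(0,1)$ of levels.*

The corollaries are proved in Appendix H.

## 4 Construction of the Universal Schedules

Fix a compact family $K$ of regular data. Rotating the data does not change $\mathcal E_k(\mathbf w)$. By (R1), a unique orthogonal transformation, continuous in $k$, makes $A$ diagonal with increasing entries and makes all coordinates of $u$ positive. We assume that every $k\in K$ is in this position.

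From now on, maps and vector fields are families indexed by $k\in K$. Real linear combinations of them have coefficients independent of $k$, because the schedule cannot see the data. We use the bracket $[X,X']=(\nabla X')X-(\nabla X)X'$, and write $e^X$ for the time-one flow of $X$.

### 4.1 Guidance Seen from the Initial Noise

Write $\Phi_\alpha=\Phi^{w_a}_{0\to\alpha}$. Pull the guidance direction and the reference back to level $0$:
$$Y_\alpha(z)=\nabla\Phi_\alpha(z)^{-1}\,(m_{\mu_y}-m_\mu)\big(\alpha\Phi_\alpha(z),\alpha^2\big),\qquad \nu^\star_k=(\Phi_1^{-1})_\#\,q^\lambda_{0,\rm clean}.$$
Let $P_j=\frac1{j!}\partial_\alpha^jY_\alpha|_{\alpha=0}$.

Call an object *intrinsic* if it depends on $k$ only through $d$ and $P_0,P_1,\dots$. Call a family of positive densities $\nu_k(z)$ *admissible* if it is jointly continuous and $|\log\nu_k(z)|\le C(1+|z|^2)$.

**Lemma 2.** *There is a real-analytic field $\mathcal Y$ on $\mathbb R^d\times[0,1]$, with each derivative bounded uniformly over $K$, such that*
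$$Y_\alpha(z)=\mathcal Y(\alpha z,\alpha^2),\qquad \mathcal Y(\theta,0)=\nabla\varphi(\theta).$$
*Hence $P_j$ is the degree-$j$ Taylor term of $\nabla\varphi$ plus terms of degrees $j-2,j-4,\dots$. The family $\nu^\star$ is admissible and intrinsic.*

The last assertion makes a data-independent schedule possible. Two data distributions with the same fields $Y_\alpha$ need the same correction of the initial noise.

### 4.2 Loops

A *loop* is a composition of guided flows, with weights in $\{w_a,w_b\}$, that starts and ends at level $0$. Let $\mathfrak g$ be the real Lie algebra generated by $\{Y_\alpha:0<\alpha<1\}$.

**Lemma 3.** *Let $\nu$ be admissible and put $J(F)=\sup_{k\in K}\mathrm{KL}((F_k)_\#\gamma\,\|\,\nu_k)$. For all $X_1,\dots,X_L\in\mathfrak g$,*
$$\inf_{F\text{ a loop}}J(F)\le J(e^{X_L}\circ\cdots\circ e^{X_1}).$$

Lemmas 2 and 3 are proved in Appendix E.

### 4.3 The Fields That Loops Generate

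Let $\mathfrak p$ be the real Lie algebra generated by $P_0,P_1,\dots$. Let $\mathfrak p_n$ consist of its elements of degree at most $n$, and let $V_n$ be the closure of $\mathfrak p_n$ under uniform convergence of coefficients on $K$. Put $V_\infty=\bigcup_nV_n$.

**Lemma 4.** *(a) $V_n$ contains every polynomial field of degree at most $n$ whose coefficients depend only on $d$.*

*(b) Every polynomial field of degree at most $n$ with continuous intrinsic coefficients is a uniform coefficientwise limit of fields in $V_\infty$ of degree at most $n$.*

Thus combinations of brackets with fixed coefficients can imitate a controller that knows the data. The proof is in Appendix F.

Polynomial fields are unbounded, and the KL divergence is sensitive to the tails. The next lemma, proved in Appendix G, deals with this by a one-sided polynomial approximation.

**Lemma 5.** *If $\nu$ is admissible and intrinsic, then $J(e^{X_L}\circ\cdots\circ e^{X_1})$ can be made arbitrarily small by a choice of $L$ and $X_1,\dots,X_L\in\mathfrak g$.*

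**Proof of Theorem 2.** By Lemmas 2, 3 and 5, for each $\varepsilon>0$ there is a loop $F$ with $\mathrm{KL}((F_k)_\#\gamma\|\nu_k^\star)\le\varepsilon$ on $K$. The map $\Phi_1\circ F$ is the sampling map of a zigzag schedule. KL divergence is invariant under diffeomorphisms, so this schedule has $\mathcal E_k\le\varepsilon$ on $K$.

For integers $d$ and $R$, the regular set is open in the locally compact, second countable space $\mathcal D_{d,R}$. Hence there are compact families $K_1\subset K_2\subset\cdots$ of regular data such that every compact family of regular data lies in some $K_n$. Take $\mathbf w^{(n)}$ to be the schedule for $K_n$ and $\varepsilon=1/n$. ∎

## 5 Examples

**Two Gaussians.** Let $d=1$, let $S=Y$ be uniform on $\{\pm1\}$, and take $y=1$. This is a one-dimensional version of the toy model of Chen et al. (2026). Here $M=\cosh\theta$ and $M_y=e^\theta$, so the data are regular, and case 1 of Theorem 1 applies. With weights in $[1,20]$, every monotone schedule stays a fixed positive divergence from the reference. Zigzag schedules with weights $1$ and $2$ converge to it.

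The mechanism is easy to see here. We have $P_0=1$, $P_1=-z$ and $P_3=z^3/3+cz$ for a constant $c$. The brackets of these three fields span all polynomial fields on the line.

**Training sets.** Suppose at least $d+1$ points lie outside the class, and the convex hull has vertices both inside and outside the class. By Lemma 1(b), both theorems apply to almost every such training set.

**A gap linear in the dimension.** Take $d$ independent copies of the first example, conditioned on all signs being positive. The sampler and the reference factorize, so $\mathrm{Gap}=\kappa d$, where $\kappa=\kappa(\lambda,w_{\max})>0$ is the one-dimensional gap. By lower semicontinuity, $\mathrm{Gap}>\kappa d/2$ on a neighborhood of these data. The universal zigzag schedules remove the whole gap on an open dense part of that neighborhood.

## 6 Conclusion

For generic data, optimizing a bounded monotone guidance schedule cannot attain the optimal consistency–coverage trade-off. Allowing the sampler to revisit noise levels removes the gap. Two guidance weights then suffice, and the schedules can be chosen before the data are seen.

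## A Limitations

Theorem 2 is an existence theorem. Its proof gives no bound on the number of steps, and it relies on cancellations between exact scores. We do not claim that the schedules are practical.

Theorem 1 assumes a bound on the weights. It does not exclude a gap that tends to zero as $w_{\max}\to\infty$.

Some regularity is needed for Corollary 2(b), because every output inherits the orthogonal symmetries of the data. We do not know whether the tilted law itself can be reached for all irregular data.

## B Additional Related Work on Control

Bai et al. (2024) denoise with a strong weight and invert with a weak one, and they analyze the resulting displacement of the latent. Our schedules also allow the opposite pairing, and our results concern the output law. Azangulov et al. (2025) treat guidance as a stochastic control problem in which the weight may depend on the sample.

The idea of steering a family of systems with one control, through Lie brackets and polynomial approximation, comes from ensemble control (Li & Khaneja, 2006; Agrachev et al., 2016). Cuchiero et al. (2020) and Agrachev & Sarychev (2020) prove interpolation and approximation theorems for controlled ODEs with designed or generic fields. Álvarez-López et al. (2024) obtain KL approximation with trainable neural fields. In our setting the fields are dictated by the data and are unknown to the controller.

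Several steps below adapt classical ideas. The condition on eigenvalue differences is the strong regularity of Jurdjevic & Kupka (1981). Step 3 of Appendix F is a matrix Stone–Weierstrass argument in the manner of Kaplansky (1951). Appendix G uses Moser's linear interpolation of densities and a pointwise form of the relative entropy method (Yau, 1991).

## C Proof of Lemma 1

We use the following consequence of Hadamard's theorem. The moment generating function of a bounded, nonconstant real random variable has a complex zero.

**(a)** Derivatives of $\varphi$ at $0$, simple eigenvalues and their eigenlines depend continuously on $k$. So (R1) and (R2) together define an open set. Condition (R3) is open by Rouché's theorem. It suffices to show that each of these two open sets is dense.

Mix a little of the uniform law on the ball into $\mu_y$ and $\mu_-$, and perturb the added densities. The moments of orders one to three then range over an open set. So do the cumulants of $(\mu_y,\mu)$, and hence so does $(u,A,\nabla^3\varphi(0))$. Choose $(u,A)$ satisfying (R1). Then choose $\nabla^3\varphi(0)$ with no zero entry in the eigenbasis, which gives (R2).

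For (R3), perturb $\mu_y$ so that its first coordinate is nonconstant. Then $M_y(te_1)$ has a zero. Replace $\mu_y$ by $(1-s)\mu_y+s\delta_0$. The new zeros are the solutions of $M_y(te_1)=-s/(1-s)$. They exist for small $s$, and they are simple for all but countably many $s$. Fix one of them. Mixing a little of $\delta_0$ into $\mu_-$, if needed, makes $M$ nonzero there.

**(b)** Condition (R1) says that a certain polynomial in the points does not vanish. The mean and covariance of $d+1$ or more points outside the class range over an open set, and so does $(u,A)$. The polynomial is therefore not identically zero.

Suppose (R2) fails. Then $d\ge2$, and $\varphi$ splits as a sum along a nontrivial decomposition $E\oplus E^\perp$. So does the piecewise linear function
$$\lim_{r\to\infty}\varphi(r\omega)/r=\max_{v\in\operatorname{supp}\mu_y}\omega\cdot v-\max_{v\in\operatorname{supp}\mu}\omega\cdot v .$$
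Each jump of its gradient across a wall of codimension one must then lie in $E$ or in $E^\perp$.

Take a hull vertex outside the class. For almost every configuration, no edge at this vertex is parallel to a difference of two class points, so each such edge is a gradient jump. These edges span $\mathbb R^d$, so one lies in $E$ and another in $E^\perp$. Two orthogonal edges occur only for a null set of configurations.

For (R3), vary the first coordinate $x$ of one point outside the class. Up to a constant factor, $M(te_1)=G(t)+e^{tx}$, with $G$ independent of $x$. A multiple zero satisfies
$$x=G'(t)/G(t),\qquad G(t)+\exp\big(tG'(t)/G(t)\big)=0 .$$
The left side of the second equation is analytic on the connected set $\{G\neq0\}$ and positive at $t=0$. So multiple zeros occur for only countably many $x$. Each of the countably many zeros of $M_y(te_1)$ is a zero of $M(te_1)$ for only countably many $x$. Since $M(te_1)$ has a zero for almost every $x$, condition (R3) holds almost everywhere. ∎

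## D Proof of Theorem 1

### D.1 Compactness

Let $k_n\to k$, and let $\mathbf w_n$ be monotone schedules. Pass to a subsequence along which $\mathbf w_n\to\mathbf w$ weakly-* in $L^\infty$.

Trajectories from a fixed initial point are uniformly Lipschitz. Equation (1) is affine in the weight, so every uniform limit of them solves (1) for $(k,\mathbf w)$. By uniqueness, the sampling maps converge pointwise, and the output laws converge weakly. The references converge by dominated convergence.

KL divergence is jointly lower semicontinuous under weak convergence. Hence the infimum defining $\mathrm{Gap}$ is attained, and $\mathrm{Gap}$ is lower semicontinuous.

### D.2 A Necessary Condition for Zero Gap

Let $\mu$ have finite support, and suppose that a monotone schedule $\mathbf w$ has $\mathcal E_k(\mathbf w)=0$. Its sampling map $F$ is a $C^1$ diffeomorphism, so
$$\log\gamma(z)-\log\det\nabla F(z)=\log q^\lambda_{0,\rm clean}(F(z)\mid y)\quad\text{for all }z.\tag{2}$$

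Let $\omega$ be a unit vector such that $\omega\cdot v$ has a unique maximizer $v$ on $\operatorname{supp}\mu$ and a unique maximizer $v'$ on $\operatorname{supp}\mu_y$. Put
$$\Delta=v'-v,\qquad \ell=\log\frac{\mu_y(v')}{\mu(v)}.$$
For $\theta=t\omega+O(1)$ and $a\in[0,1]$, the functions $m_\mu-v$ and $m_{\mu_y}-v'$, and their first derivatives, are $O(e^{-ct})$ for some $c>0$.

The trajectory from $r\omega$ satisfies $\alpha z_\alpha=\alpha r\omega+O(\alpha^2)$. Along it, the divergence of the velocity is $O(\alpha e^{-c\alpha r})$. Thus $\log\det\nabla F(r\omega)=O(r^{-2})$ as $r\to\infty$. With $W=\int_0^1\mathbf w$, we also get
$$F(r\omega)=r\omega+v+W\Delta+e_r,$$
where
$$e_r=\int_0^1\Big[(1-\mathbf w)\big(m_\mu(\alpha r\omega,0)-v\big)+\mathbf w\big(m_{\mu_y}(\alpha r\omega,0)-v'\big)\Big]d\alpha+O(r^{-3}).$$
In particular $e_r=O(1/r)$.

The function $\omega\cdot(m_\mu(t\omega,0)-v)$ is the derivative of $\log M(t\omega)-t\,\omega\cdot v$. Its integral over $t>0$ is therefore $\log\mu(v)$. The same holds for $\mu_y$ and $v'$. Extending $\mathbf w$ by zero beyond $1$, we obtain
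$$r\,\omega\cdot e_r=\log\mu(v)+\int_0^\infty\mathbf w(t/r)\,\psi(t)\,dt+o(1),\tag{3}$$
where $\psi(t)=\omega\cdot(\nabla\varphi(t\omega)-\Delta)$ is integrable with integral $\ell$.

At $x=F(r\omega)$ we have $p_0(x)\sim\mu(v)\gamma(x-v)$ and $p_0(x\mid y)\sim\mu_y(v')\gamma(x-v')$. Completing the square in (2) gives
$$-\tfrac12r^2=-\tfrac12\big|r\omega+(W-\lambda)\Delta+e_r\big|^2+\tfrac12\lambda(\lambda-1)|\Delta|^2+\log\mu(v)+\lambda\ell-\log\mathcal Z+o(1).$$
The terms of order $r$ force $(W-\lambda)\,\omega\cdot\Delta=0$. If $\Delta\ne0$ then $\omega\cdot\Delta<0$, so in all cases $(W-\lambda)\Delta=0$. Together with (3), this gives
$$\lim_{r\to\infty}\int_0^\infty\mathbf w(t/r)\psi(t)\,dt=\lambda\ell+\tfrac12\lambda(\lambda-1)|\Delta|^2-\log\mathcal Z .\tag{4}$$

Choose $r_n\to\infty$ such that $(\log r_n)^{-1}\int_{1/r_n}^1\mathbf w(\alpha)\,d\alpha/\alpha$ converges to a number $\bar w$. This number does not depend on $\omega$. For each $t>0$, the bounded averages $(\log r_n)^{-1}\int_1^{r_n}\mathbf w(t/r)\,dr/r$ also converge to $\bar w$. Averaging (4) in the same way and using dominated convergence gives
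$$(\bar w-\lambda)\log\frac{\mu_y(v')}{\mu(v)}=\tfrac12\lambda(\lambda-1)|v'-v|^2-\log\mathcal Z\quad\text{for every such }\omega.\tag{5}$$

### D.3 The Two Cases

Every hull vertex $v$ occurs in (5) for some $\omega$, and $v'=v$ exactly when $\mu_y(v)>0$.

In case 1, $\mu_y(v')/\mu(v)$ is the same for all $\omega$. But $|v'-v|$ is zero for one direction and positive for another. This contradicts (5).

In case 2, the two vertices give $\bar w=\lambda$ and then $\mathcal Z=1$. However, $\mathcal Z=\mathbb E_{p_0}[(p_0(\cdot\mid y)/p_0)^\lambda]\ne1$ by the strict Jensen inequality. This is again a contradiction.

Finally, data of the second kind are dense. Approximate $\mu_y$ and $\mu_-$ by measures with a common finite support of at least two points, and perturb the masses. The set $\{\mathrm{Gap}>0\}$ is open by lower semicontinuity. ∎

## E Proofs for the Pulled-Back Fields and Loops

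### E.1 Proof of Lemma 2

Let $B(s;\theta,a)$ solve
$$\partial_sB=m^{w_a}\big(s(\theta+aB),s^2a\big),\qquad B(0;\theta,a)=0.$$
It is analytic in $(\theta,a)$. By Grönwall's inequality, each of its derivatives is bounded for $s,a\in[0,1]$. Substitution in (1) shows that $\Phi_{s\alpha}(z)=z+\alpha B(s;\alpha z,\alpha^2)$.

With $B=B(1;\theta,a)$, define
$$\mathcal Y(\theta,a)=(I+a\nabla_\theta B)^{-1}(m_{\mu_y}-m_\mu)(\theta+aB,a).$$
The inverse is uniformly bounded, because $I+a\nabla_\theta B$ is the Jacobian of a flow with a uniformly Lipschitz velocity. This proves the formula for $Y_\alpha$. The description of $P_j$ follows by Taylor expansion.

The fields $P_j$ determine the Taylor series of $\mathcal Y$ at the origin, and hence every $Y_\alpha$. By the chain rule,
$$\Phi_\alpha^{-1}\circ\Phi^w_{0\to\alpha}\ \text{ is the flow of the time-dependent field }(w-w_a)Y_\alpha .\tag{6}$$
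Taking $w=0$ and $w=1$ shows that $\nu^0=(\Phi_1^{-1})_\#p_0$ and $\nu^1=(\Phi_1^{-1})_\#p_0(\cdot\mid y)$ are intrinsic. The exponents $1-\lambda$ and $\lambda$ sum to one, so a change of variables gives $\nu^\star\propto(\nu^0)^{1-\lambda}(\nu^1)^\lambda$. Hence $\nu^\star$ is intrinsic.

The family $\nu^\star$ is admissible because the reference is admissible and both $\Phi_1-\mathrm{id}$ and $\log\det\nabla\Phi_1$ are bounded. ∎

### E.2 Proof of Lemma 3

Consider families $F$ of diffeomorphisms for which $F$ and $\nabla F$ are jointly continuous in $(k,z)$, and $F-\mathrm{id}$, $\nabla F$ and $(\nabla F)^{-1}$ are bounded. Write $F_n\Rightarrow F$ if these bounds are uniform in $n$ and $F_n\to F$ in $C^1$ on every ball, uniformly over $K$.

We have
$$\mathrm{KL}(F_\#\gamma\|\nu)=\mathbb E_\gamma\big[\log\gamma-\log|\det\nabla F|-\log\nu\circ F\big].$$
Along a sequence $F_n\Rightarrow F$, the integrands converge locally uniformly and are bounded by $C(1+|z|^2)$. So $J$ is continuous under $\Rightarrow$.

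Let $\Gamma$ be the smallest class that contains the loops and is closed under $\Rightarrow$. The class $\{F:J(F)\ge\inf_{\rm loops}J\}$ has both properties, so it contains $\Gamma$.

Composition is separately continuous under $\Rightarrow$. For a loop $G$, the class $\{F:F\circ G\in\Gamma\}$ is closed and contains the loops, so it contains $\Gamma$. The same argument in the second variable then shows that $\Gamma$ is closed under composition. It remains to show that $e^{tX}\in\Gamma$ for all $X\in\mathfrak g$ and $t\in\mathbb R$.

For a generator, repeat $n$ times the loop
$$\Phi_{\alpha+t/n}^{-1}\circ\Phi^{w_b}_{\alpha\to\alpha+t/n}\circ\Phi_\alpha .\tag{7}$$
By (6), the result is the time-$t$ flow of a field $(w_b-w_a)Y_{\beta(s)}$ with $|\beta(s)-\alpha|\le|t|/n$. It converges under $\Rightarrow$ to $e^{t(w_b-w_a)Y_\alpha}$, for either sign of $t$.

All elements of $\mathfrak g$ have bounded derivatives of every order. For such fields, with $t\ge0$ and $s=\sqrt{t/n}$,
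$$\big(e^{tX/n}\circ e^{tX'/n}\big)^n\Rightarrow e^{t(X+X')},\qquad\big(e^{-sX'}\circ e^{-sX}\circ e^{sX'}\circ e^{sX}\big)^n\Rightarrow e^{t[X,X']}.$$
Indeed, each repeated factor differs from an Euler step of the limiting field by $o(1/n)$ in the uniform $C^1$ norm. The discrete Grönwall inequality then applies to the trajectories and their Jacobians. So the fields whose flows lie in $\Gamma$ for all real times are closed under linear combinations and brackets. ∎

## F Proof of Lemma 4

Note that $[V_n,V_m]\subset V_{n+m-1}$, and that $[b,X]=\partial_bX$ when $b$ is constant in $z$. Let $\mathcal C$ be the algebra of continuous functions on $K$ that depend on $k$ only through $(d,\varphi)$.

We use two facts about $\varphi$.

- **(F1)** Since $\nabla\varphi$ is bounded, the average of $\nabla^2\varphi$ over a ball tends to $0$ as the radius grows. In particular, no entry of $\nabla^2\varphi$ is a nonzero constant.
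- **(F2)** The Laplacian $\operatorname{tr}\nabla^2\varphi$ is not a polynomial. It is bounded, so otherwise it would vanish by (F1). Liouville's theorem would then make $\varphi$ affine, contradicting (R3).

**Step 1: constant and linear fields.** We have $P_0=u$ and $P_1=Az$. Repeated brackets give $b_i=A^iu\in\mathfrak p_0$ for all $i\ge0$. By (R1), the vectors $b_0,\dots,b_{d-1}$ form a basis at each $k$.

Differentiating $P_{r+1}$ along $r$ of the vectors $b_i$ removes its lower-order terms. So $\mathfrak p_1$ contains the fields $Hz$ with
$$H=\partial_{b_{i_1}}\cdots\partial_{b_{i_r}}\nabla^2\varphi(0),\qquad r\ge0 .\tag{8}$$
Let $\mathcal A$ be the unital real associative algebra generated by these families of symmetric matrices, and let $\bar{\mathcal A}$ be its uniform closure. Since $[b,Hz]=Hb$, we have $\bar{\mathcal A}V_0\subset V_0$.

At each $k$, the values of $\mathcal A$ fill the whole matrix algebra. Polynomials in $A$ give the diagonal matrix units $E_{ii}$. For each edge $ij$ of the graph in (R2), analyticity gives an $H$ with $E_{ii}HE_{jj}\ne0$. Connectivity gives the other matrix units.

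**Step 2: separating data.** We claim that if $(d,\varphi)$ differs at $k$ and $k'$, then some $B\in\mathcal A$ has $B(k)=0$ and $B(k')=I$. We mark quantities at $k'$ with a prime.

The kernels of evaluation at $k$ and at $k'$ are maximal two-sided ideals. If they differ, their sum is $\mathcal A$ and the claim follows. So suppose that they agree. We show that $d'=d$ and $\varphi'=\varphi$.

The two matrix algebras are isomorphic, so $d'=d$. Every automorphism of a full matrix algebra is inner. Hence there is one matrix $G$ with $H(k')=GH(k)G^{-1}$ for all $H$ in (8).

Taking $H=A$ gives $A'=A$ and $G=\operatorname{diag}(g_i)$. Symmetry of $H(k)$ and $H(k')$ gives $g_i^2=g_j^2$ along each edge. After scaling $G$, we may assume $g_i=\pm1$.

Put $c_i=u_i'/u_i>0$ and $C=\operatorname{diag}(c_i)$, so that $b_i'=Cb_i$. Comparing Taylor series through (8) yields
$$(\partial_i\partial_j\varphi')(C\theta)=g_ig_j\,\partial_i\partial_j\varphi(\theta).$$
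Differentiate in $\theta_l$, and compare with the same identity with $j$ and $l$ exchanged. This gives $g_jc_j=g_lc_l$ whenever $\partial_j\partial_l\varphi$ is nonconstant. By (F1), that holds along every edge. Hence $G=\pm I$ and $C=cI$ for some $c>0$. Since $u'=cu$, integration gives
$$\varphi'(c\theta)=c^2\varphi(\theta).$$

Along any line through the origin, the derivatives of $\varphi$ and $\varphi'$ extend meromorphically with integer residues. By (R3) at $k$, one such residue for $\varphi$ is $\pm1$. So $c^2$ is an integer. By (R3) at $k'$, so is $c^{-2}$. Thus $c=1$ and $\varphi'=\varphi$.

**Step 3: scalar multipliers.** We show that $fI\in\bar{\mathcal A}$ for every $f\in\mathcal C$. The algebra $\bar{\mathcal A}$ is closed under transposition and under continuous functions of symmetric elements.

Let $K_0,K_1\subset K$ be closed sets that share no value of $(d,\varphi)$, and fix $k\in K_0$. By Step 2 and compactness, a finite sum of elements $B^\top B$ vanishes at $k$ and is at least $I/2$ on $K_1$. Applying $t\mapsto(1-2t)_+$ gives a positive semidefinite element that equals $I$ at $k$ and $0$ on $K_1$.

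A finite sum of such elements is at least $I/2$ on $K_0$. Applying $t\mapsto\min(2t,1)$ gives $E\in\bar{\mathcal A}$ with $0\preceq E\preceq I$, equal to $I$ on $K_0$ and to $0$ on $K_1$.

For $f\in\mathcal C$ with values in $[0,1]$, construct $E_j$ in this way from $K_0=\{f\ge j/n\}$ and $K_1=\{f\le(j-1)/n\}$. Then $n^{-1}\sum_{j=1}^nE_j$ is within $1/n$ of $fI$. This proves the assertion.

The algebra $\mathcal C$ contains the indicator of each dimension. We now fix $d$ and extend fields by zero to the other dimensions. Since $\mathcal Cb_i\subset V_0$, the space $V_0$ contains $fe_i$ for all $f\in\mathcal C$ and all $i$. Consequently,
$$f\,\partial^\beta P_{n+|\beta|}\in V_n\qquad(f\in\mathcal C,\ |\beta|\ge1).\tag{9}$$

**Step 4: all degrees.** Let $\mathcal W_n$ be the space of homogeneous polynomial fields of degree $n$ on $\mathbb R^d$. Define the $\mathcal C$-module
$$N_n=\{X\in\mathcal C\otimes\mathcal W_n:\ \mathcal CX\subset V_n\}.$$
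If its values $N_n(k)$ fill $\mathcal W_n$ at every $k$, then $N_n=\mathcal C\otimes\mathcal W_n$ by a partition of unity in $\mathcal C$. Also, $[N_1,N_n]\subset N_n$.

*Degree one.* By (9), the Lie algebra $N_1(k)$ contains the matrices $\partial^\beta\nabla^2\varphi(0)$ with $|\beta|\ge1$. By analyticity it contains $\nabla^2\varphi(\theta)-A$ for every $\theta$. By (F1) it contains $A$, and hence every $\nabla^2\varphi(\theta)$.

By (R1), the bracket with $A$ has distinct nonzero eigenvalues on the off-diagonal matrix units. Therefore $N_1(k)$ contains $E_{ij}$ and $E_{ji}$ for each edge $ij$, and so it contains $\mathfrak{sl}_d$. By (F2) it contains a matrix of nonzero trace. Thus $N_1=\mathcal C\otimes\mathfrak{gl}_d$.

In particular, the field $z$ lies in $V_1$. The bracket with $z$ multiplies a homogeneous field of degree $n$ by $n-1$. Hence the homogeneous parts of any element of $V_n$ supported in dimension $d$ also lie in $V_n$.

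*Even degree $n\ge2$.* By (9), $N_n$ contains the degree-$n$ Taylor term of $\nabla\partial^\beta\varphi$ for every $|\beta|\ge1$. At a given $k$, (F2) lets us choose $\beta$ so that this term has nonzero divergence. It equals $\nabla h$ for a homogeneous polynomial $h$ of odd degree.

For $d=1$, this field spans $\mathcal W_n$. For $d\ge2$ we use Pieri's rule (Fulton & Harris, 1991). It says that $\mathcal W_n$ is the direct sum of two nonisomorphic irreducible $\mathfrak{gl}_d$-modules, namely the divergence-free fields and the radial fields $g(z)z$.

Our field is not divergence-free. It is not radial either, since $h$ would then be constant on spheres, and an odd function with this property vanishes. So the submodule $N_n(k)$ is all of $\mathcal W_n$.

*Odd degree.* Apply $\partial_1$ to degree $n+1$.

We have shown that $V_n$ contains all fields of degree at most $n$ with coefficients in $\mathcal C$. This proves (a).

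**Step 5: intrinsic coefficients.** Let $\mathcal R$ be the space of continuous functions $f$ such that $fX\in V_\infty$ for every polynomial field $X$ on $\mathbb R^d$. It contains the constants. We have
$$[fe_1,gX]=fg\,\partial_1X,$$
and $\partial_1$ is surjective on polynomial fields. Therefore $\mathcal R$ is an algebra, and $f\in\mathcal R$ as soon as $fe_1\in V_\infty$.

For any multi-index $\beta$, the constant part of $[z,\partial^\beta P_j]$ is $-\partial^\beta P_j(0)$, and it lies in $V_\infty$. Its bracket with $E_{1i}z$ is its $i$th coordinate times $e_1$. So every coefficient of every $P_j$ lies in $\mathcal R$.

By the Stone–Weierstrass theorem, every continuous intrinsic function is a uniform limit of elements of $\mathcal R$. Summing over the finitely many dimensions proves (b). ∎

## G Proof of Lemma 5

Fix $\varepsilon\in(0,1)$. We interpolate between $\gamma$ and a smoothed target, and look for a flow whose density never exceeds the interpolation by much.

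**Step 1: smoothing the target.** Put $\rho_k=\nu_k/\gamma$. Let $0\le\chi\le1$ be a smooth compactly supported cutoff equal to $1$ on a large ball, and let $\tilde\rho_k$ be a mollification of $\rho_k$. Define
$$f_k=1-\chi+c_k\chi\tilde\rho_k,\qquad c_k=\frac{\int\chi\gamma}{\int\chi\tilde\rho_k\gamma}.$$
Then $f_k\gamma$ is a probability density. The function $f_k$ is smooth, positive, intrinsic and equal to $1$ outside a fixed ball. Convexity of $s\mapsto s\log^+(s/\rho_k)$ gives
$$\int f_k\log^+\frac{f_k}{\rho_k}\,\gamma\le\int(1-\chi)|\log\rho_k|\,\gamma+\sup_{\operatorname{supp}\chi}\log^+\frac{c_k\tilde\rho_k}{\rho_k}.$$
As the ball grows, the first term tends to zero uniformly in $k$, and $\int\chi\nu_k\to1$ uniformly by Dini's theorem. Choosing the ball first and the mollifier second, we can arrange that
$$\int f_k\log^+(f_k/\rho_k)\,\gamma\le\varepsilon\quad\text{on }K.\tag{10}$$

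**Step 2: the error rate.** Put $f_{k,t}=1-t+tf_k$. For a vector field $X$, define
$$r_{k,t}[X]=z\cdot X-\nabla\!\cdot X-\frac{X\cdot\nabla f_{k,t}+f_k-1}{f_{k,t}}.$$
If $\dot z_t=X_t(z_t)$ transports $\gamma$ to $q_t$, then the continuity equation gives
$$\frac{d}{dt}\log\frac{q_t(z_t)}{f_{k,t}(z_t)\gamma(z_t)}=r_{k,t}[X_t](z_t).\tag{11}$$

For odd $n$, call a polynomial field $P$ of degree at most $n$ *$n$-good at $(k,t)$* if both of the following hold:

- its degree-$n$ part satisfies $z\cdot P^{(n)}(z)<0$ for all $z\ne0$;
- $\sup_zr_{k,t}[P](z)<\varepsilon$.

This condition is convex in $P$. It is open in $(k,t,P)$, because outside a fixed ball $r_{k,t}[P]$ is a polynomial with negative definite leading form $z\cdot P^{(n)}$.

The degree can be raised. If $n'>n$ is odd, then $P-s|z|^{n'-1}z$ is $n'$-good for small $s>0$, since $r$ changes by $s$ times a function that is bounded above. One value of $s$ works for a compact set of good triples $(k,t,P)$.

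**Step 3: good fields exist at each $(k,t)$.** The function $(f_k-1)\gamma$ is smooth and compactly supported, and has integral zero. So it equals $-\nabla\!\cdot(\gamma U)$ for some smooth compactly supported field $U$. Then $r_{k,t}[U/f_{k,t}]=0$.

Cut off the Fourier transform of $U/f_{k,t}$ smoothly at a large radius $b$. This gives a Schwartz field $X$ with $|r_{k,t}[X]|<\varepsilon/2$. Let $T_n$ be its Taylor polynomial of degree $n-1$ at the origin. With $\kappa_n=Cb^n/n!$, Fourier inversion gives
$$|X-T_n|\le\kappa_n|z|^n,\qquad|\nabla\!\cdot(X-T_n)|\le n\kappa_n|z|^{n-1}.$$
For odd $n$, put $P=T_n-2\kappa_n|z|^{n-1}z$. Then
$$z\cdot(P-X)-\nabla\!\cdot(P-X)\le\kappa_n|z|^{n-1}\big(3n+2d-|z|^2\big)\le\kappa_n(3n+2d)^{(n+1)/2}.$$
The right side tends to zero as $n\to\infty$. Also, $P\to X$ uniformly on the support of $\nabla f_{k,t}$. So $P$ is $n$-good for large odd $n$.

**Step 4: good fields in $\mathfrak p$.** Let $\hat K$ be the compact metrizable image of $K$ under $k\mapsto(d,P_0,P_1,\dots)$. Goodness depends on $k$ only through this image.

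Cover $\hat K\times[0,1]$ by the interiors of finitely many compact sets, on each of which a single polynomial field is good. Raise these fields to a common degree $n$. Choose a fine partition $0=t_0<\dots<t_L=1$, and on each interval combine the fields with a partition of unity on $\hat K$. By convexity we obtain families $Q_1,\dots,Q_L$ with continuous intrinsic coefficients, such that $Q_l$ is $n$-good on $K\times[t_{l-1},t_l]$.

We now modify $Q_l$ three times, keeping it good by openness and compactness.

1. By Lemma 4(b), we may take $Q_l$ in $V_{n'}$ for some odd $n'>n$, with its degree still at most $n$.
2. Subtracting $s|z|^{n'-1}z$ makes $Q_l$ $n'$-good, and keeps it in $V_{n'}$ by Lemma 4(a).
3. Since $\mathfrak p_{n'}$ is dense in $V_{n'}$, we may take $Q_l\in\mathfrak p_{n'}$.

**Step 5: from $\mathfrak p$ to $\mathfrak g$.** For every $Q\in\mathfrak p$ there are fields $X^\eta\in\mathfrak g$, defined for small $\eta>0$, such that for each $m\ge0$,
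$$|\nabla^m(X^\eta-Q)|\le C\eta(1+|z|)^N,\qquad|\nabla^mX^\eta|\le C\eta^{-N}.\tag{12}$$
Here $C$ and $N$ depend on $Q$ and $m$, but not on $k$, $z$ or $\eta$.

For $Q=P_j$, take the divided difference
$$X^\eta=\frac1{j!\,\eta^j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,Y_{(i+1)\eta}.$$
Then (12) follows from the bound $|\partial_\alpha^{j+1}\nabla^mY_\alpha|\le C(1+|z|)^{j+1}$, which comes from Lemma 2. Property (12) is preserved by linear combinations and brackets, so it holds on all of $\mathfrak p$.

**Step 6: the KL estimate.** Let $X_l^\eta$ approximate $Q_l$ as in (12), and follow its flow during $[t_{l-1},t_l]$. The time-one map has the form required by the lemma. Let $q_1$ be the image of $\gamma$ under this map. Then
$$\mathrm{KL}(q_1\|\nu_k)=\mathbb E_{z_0\sim\gamma}\Big[\log\frac{q_1}{f_k\gamma}(z_1)+\log\frac{f_k}{\rho_k}(z_1)\Big].\tag{13}$$

Let $N$ be a common exponent in (12) for $m\le1$ and all $l$. Let $\mathcal B$ be the ball of radius $\eta^{-1/(N+2)}$. On $\mathcal B$, both $z\cdot(X_l^\eta-Q_l)$ and $r_{k,t}[X_l^\eta]-r_{k,t}[Q_l]$ tend to zero uniformly as $\eta\to0$. Since $Q_l$ is good, for small $\eta$ the field $X_l^\eta$ points inward on $\partial\mathcal B$, and $r_{k,t}[X_l^\eta]\le2\varepsilon$ on $\mathcal B$.

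Trajectories that start in $\mathcal B$ therefore stay there. By (11), they end at points where $q_1\le e^{2\varepsilon}f_k\gamma$. By (10), their contribution to (13) is at most $2\varepsilon+e^{2\varepsilon}\varepsilon$.

For the other trajectories, (12) gives $|z_t|\le|z_0|+C\eta^{-N}$. By (11) and admissibility, the integrand in (13) is at most $C\eta^{-2N}(1+|z_0|^2)$. Its Gaussian integral outside $\mathcal B$ tends to zero as $\eta\to0$.

All of these bounds are uniform over $K$, and $\varepsilon$ was arbitrary. ∎

## H Proofs of the Corollaries

**Corollary 1.** Convergence of $\mathcal L_0$ follows by summing Theorem 2 over the labels.

The function $h(x)=\log p_0(y\mid x)$ grows at most linearly, and the reference $q^\star$ has Gaussian tails. For $s>0$, the Donsker–Varadhan inequality gives
$$\pm(\mathbb E_qh-\mathbb E_{q^\star}h)\le\frac{\mathrm{KL}(q\|q^\star)+\log\mathbb E_{q^\star}e^{\pm s(h-\mathbb E_{q^\star}h)}}{s}.$$
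Take $q=q_0^{\mathbf w^{(n)}}$, let $n\to\infty$, and then let $s\to0$. The consistency term converges, and therefore so does the coverage term. ∎

**Corollary 2(a).** In a given zigzag schedule, replace every level below a small $\alpha_T>0$ by $\alpha_T$. Start with $\Phi^0_{0\to\alpha_T}$, which represents initialization from $p_T$. As $\alpha_T\to0$, the sampling maps converge to the original one under $\Rightarrow$.

For fixed $\alpha_T$, the Euler discretizations of the remaining stretches also converge under $\Rightarrow$ as the mesh tends to zero. By Appendix E.2, the KL divergences converge uniformly on $K_n$. So both changes can be made to $\mathbf w^{(n)}$ at a cost of at most $1/n$ on $K_n$. ∎

**Corollary 2(b).** Take $K$ to be a single point, so that every target is intrinsic. Apply Lemmas 3 and 5 to the admissible density $(\Phi_1^{-1})_\#\nu$. ∎

**Corollary 2(c).** Fix a compact family $K$, a closed ball $\mathcal B$ and an integer $m$. The field $Y_\alpha(z)$ extends holomorphically to a complex neighborhood of $[0,1]\times\mathcal B$. The neighborhood and a bound on the extension can be chosen independently of $k$. So $\alpha\mapsto Y_\alpha$ is analytic with values in $C(K;C^m(\mathcal B))$.

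A continuous linear functional that vanishes on $Y_\alpha$ for $\alpha\in I$ therefore vanishes for all $\alpha$. By the Hahn–Banach theorem, every $Y_\alpha$ lies in the closed span of $\{Y_\alpha:\alpha\in I\}$. Hence each field $X_l$ in Lemma 5 is a limit, in $C^1$ on balls and uniformly over $K$, of fields in the Lie algebra generated by $\{Y_\alpha:\alpha\in I\}$.

The corresponding flows converge in the same sense. Such convergence of diffeomorphisms gives pointwise convergence of the densities of the images of $\gamma$, also along any convergent sequence in $K$. By Scheffé's lemma, the images converge in total variation uniformly over $K$.

Now use Pinsker's inequality, and repeat Appendix E.2 with total variation in place of KL and with only those loops (7) whose turning points lie in $I$. When these loops are concatenated and followed by $\Phi_1$, the $w_a$-stretches down to level $0$ and back cancel. The resulting schedule enters $I$ with weight $w_a$, zigzags inside $I$, and continues to level $1$ with weight $w_a$. The exhaustion by the families $K_n$ completes the proof. ∎
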